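# When Open Networks with Packet Loss Forget Their Budget: An Integral Test for Gradient-Based Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines the long-run behavior of weighted gradient descent and random coordinate descent for the allocation of one resource when packets are lost and agents are replaced. Newcomers draw smooth, strongly convex costs independently from a fixed law. The variance $\sigma^2(u)$ of their marginal cost at allocation $u$ is assumed positive and comparable to the squared range of that marginal cost. We first prove that the mean square constraint violation diverges for every step-size. Our main result concerns step-sizes below an explicit threshold, which admits the standard choices. For these, the system converges in distribution if and only if $\int_{\mathbb R}du/\sigma^2(u)<\infty$, whatever the connected graph and the loss and replacement probabilities. In the convergent case the limit does not depend on the budget, and runs with different budgets driven by the same events merge almost surely. For nondegenerate quadratic costs, both tails of the limiting violation are of order $1/r$. Its law becomes Cauchy as the step-size vanishes, with the replacement probability either fixed or proportional to the step-size.

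**Keywords:** Distributed optimization, resource allocation, packet loss, open multi-agent systems, stochastic stability, heavy tails.

## 1. INTRODUCTION

In the weighted gradient descent of (Xiao and Boyd, 2006), and in its pairwise version (Necoara, 2013), no agent needs to know the budget. The budget enters through the initial condition and survives because each transfer is added at one end of a link and subtracted at the other. A packet lost in only one direction breaks this balance. It is therefore important to know whether a network that runs indefinitely retains its budget.

Losses and replacements have mostly been treated separately. With a fixed set of agents, losses cause a bounded mean square error in averaging (Fagnani and Zampieri, 2009; Frasca and Hendrickx, 2013). The error can be avoided if both ends of a link know which packets arrived (Doostmohammadian et al., 2022), or repaired with additional memory (Hadjicostis et al., 2016). With reliable links, random coordinate descent has a bounded steady-state error under replacements (Monnoyer de Galland et al., 2024). A recent method for open networks also relies on exact conservation by the updates (Doan, 2026).

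The two effects were combined in (Vizuete et al., 2022). That work bounds the mean square violation from below by a series and argues, with the support of simulations, that the series diverges. It leaves open a proof of divergence, the behavior of the cost, and the case of random coordinate descent. To our knowledge these questions have remained open, and the long-run distribution of the violation has not been studied.

In this paper, we show that divergence does occur and that it can conceal a stable regime. We consider i.i.d. smooth, strongly convex costs whose marginal values have a positive variance $\sigma^2(u)$, comparable to their squared range. Theorem 1 proves that the mean violation and the mean excess cost diverge. Theorem 2, the main result, assumes that the step-size makes the updates order-preserving. It states that a limit distribution exists exactly when $1/\sigma^2$ is integrable, and that the budget is then forgotten. Theorem 3 identifies this distribution in two small-step regimes, where it is Cauchy for nondegenerate quadratic costs.

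The integral is the total mass of Feller's speed measure for the diffusion $dU=\sigma(U)\,dW$, up to a constant (Revuz and Yor, 1999). The difficulty is to prove the test for a nonlinear chain in dimension $n$, at a fixed step-size, when the total allocation is not Markov and its jumps need not be small. Power tails are classical for affine recursions (Kesten, 1973), as is the exponent one for scalar multiplicative growth with mean one (Gabaix, 1999). Heavy tails in unreliable consensus networks were found in (Wang and Elia, 2012). Our proofs borrow Tanaka's formula, the link between order, conservation and $\ell^1$ contraction (Crandall and Tartar, 1980), order couplings (Kamihigashi and Stachurski, 2014), and the deduction of synchronization from order and ergodicity (Flandoli et al., 2017). The new steps are the level-crossing estimates of Lemmas 2–4.

## 2. PROBLEM FORMULATION

For $x\in\mathbb R^n$ we write $\|x\|=\sum_i|x_i|$ and $\bar x=\mathbf 1^Tx/n$. Inequalities between vectors, the parts $x^\pm$, and the operations $\wedge,\vee$ are understood coordinatewise. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the model and, for statements about a given run, on its initial state.

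### 2.1 Resource Allocation with Packet Loss

A set of $n\ge2$ agents on a connected undirected graph seeks to solve
$$\min_x\ f_t(x)=\sum_{i=1}^n f_{t,i}(x_i)\quad\text{subject to}\quad \mathbf 1^Tx=b. \tag{1}$$
We denote the optimal value by $f_t^*$ and the marginal costs by $g_{t,i}=f'_{t,i}$. At each time, independently of the past, there is a replacement with probability $p_R\in(0,1)$ and an update otherwise. The allocation evolves by
$$x_{t+1}=x_t-hL_t\nabla f_t(x_t),\qquad L_t=\operatorname{diag}(A_t\mathbf 1)-A_t, \tag{2}$$
with $h>0$. The entry $(A_t)_{ij}$ is $1$ if $i$ receives a packet from its neighbor $j$, and $0$ otherwise. At a replacement, $A_t=0$.

**Assumption 1.** At an update, $A_t$ is drawn from a fixed law with symmetric mean. With positive probability no packet arrives. For each ordered pair of neighbors, with positive probability only the corresponding packet arrives.

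This covers the model of (Vizuete et al., 2022), in which each packet arrives independently with probability $p\in(0,1)$. It also covers random coordinate descent, in which one edge is selected at random and its two packets arrive independently with probability $p$. We write $\bar L$ for the mean Laplacian at an update, and $\Delta$ for the largest number of packets that an agent can receive in one step.

### 2.2 Replacements

At a replacement, a uniformly chosen agent keeps its allocation and draws a new marginal cost from a law $\mu$. Let $\mathcal G$ be the support of $\mu$ for locally uniform convergence. The initial marginal costs belong to $\mathcal G$. Define
$$\sigma^2(u)=\operatorname{Var}_{g\sim\mu}\,g(u).$$

**Assumption 2.** All difference quotients of every $g\in\mathcal G$ lie in $[\alpha,\beta]$, where $\alpha>0$, and $\sup_{\mathcal G}|g(0)|<\infty$. Moreover, $\sigma(u)>0$ for all $u$, and for some $K$,
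$$|g(u)-\tilde g(u)|\le K\sigma(u)\qquad\text{for all } g,\tilde g\in\mathcal G,\ u\in\mathbb R. \tag{3}$$

Thus $\mathcal G$ is compact and $\sigma$ is $\beta$-Lipschitz. Condition (3) is automatic if $\mathcal G$ lies in a finite-dimensional space, as for quadratic costs or finitely many types. Indeed, the range of a linear functional over $\mathcal G$ is then a seminorm that vanishes whenever its standard deviation does. Given $\sigma>0$, it also holds for piecewise quadratic costs with breakpoints in a fixed bounded interval. One uses the same argument on the two outer half-lines, and compactness between them.

The state $X_t=(x_t,g_t)$ is a Feller chain on $\mathbb R^n\times\mathcal G^n$. Let $\mathcal F_t$ be generated by $X_0$ and the events before time $t$. Unless the run is said to be stationary, $X_0$ is deterministic and $\mathbf 1^Tx_0=b$. The constraint violation is
$$H_t=\mathbf 1^Tx_t-b.$$
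Given $X_0$, each $x_t$ is bounded. Since $\mathbf 1^T\bar L=0$, the mean $\bar x_t$ is then a martingale. The assumptions are invariant under $x\mapsto-x$, $g(u)\mapsto-g(-u)$, so every one-sided statement below has a mirror image.

## 3. DIVERGENCE IN MEAN

We begin with the divergence anticipated in (Vizuete et al., 2022).

**Theorem 1.** Under Assumptions 1 and 2, for every $h>0$,
$$\mathbb E|H_t|\to\infty,\qquad \mathbb E H_t^2\to\infty,\qquad \mathbb E[f_t(x_t)-f_t^*]\to\infty .$$
If $\inf\sigma>0$, then $\mathbb EH_t^2\ge ct$ for $t\geq3$. If $\inf_u\sigma(u)/(1+|u|)>0$, then $\mathbb EH_t^2\ge e^{ct}-1$ for $t\ge3$.

The proof uses two replacements followed by a single delivered packet.

**Lemma 1.** There is $c_0>0$ with the following property. Let neighbors $i,j$ and a vector $y$ with $y_j\ge y_i$ be chosen $\mathcal F_t$-measurably. Suppose that either $y=x_t$, or $y\le x_t$ and $h\beta<1$. With conditional probability at least $c_0$, only coordinate $i$ changes between times $t$ and $t+3$, and
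$$x_{t+3,i}\ge y_i+h\,[\alpha(y_j-y_i)+\sigma(y_i)].$$

*Proof.* For independent $g,\tilde g\sim\mu$, the variable $Z=g(u)-\tilde g(u)$ is symmetric. By (3),
$$2\sigma^2(u)=\mathbb EZ^2\le\sigma^2(u)+K^2\sigma^2(u)\,\mathbb P(|Z|\ge\sigma(u)).$$
Hence
$$\mathbb P\big(g(u)-\tilde g(u)\ge\sigma(u)\big)\ge 1/(2K^2). \tag{4}$$
Consider the event that $i$ and then $j$ are replaced, with $g_j(y_i)-g_i(y_i)\ge\sigma(y_i)$, and that next only the packet from $j$ to $i$ arrives. Its probability is bounded below. On this event,
$$x_{t+3,i}=x_{t,i}+h[g_j(x_{t,j})-g_i(x_{t,i})]\ge y_i+h[g_j(y_j)-g_i(y_i)].$$
It remains to use $g_j(y_j)\ge g_j(y_i)+\alpha(y_j-y_i)$. $\square$

Set $w(x)=\sigma(\bar x)+\max x-\min x$, and choose neighbors $i,j$ maximizing $x_j-x_i$. Connectivity gives $\max x-\min x\le n(x_j-x_i)$. Since $\sigma$ is $\beta$-Lipschitz,
$$\alpha(x_j-x_i)+\sigma(x_i)\ge c_1w(x),\qquad c_1=\frac{\alpha}{(1+\beta)n}. \tag{5}$$
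Lemma 1 with $y=x_t$ therefore yields
$$\mathbb P\big(\bar x_{t+3}-\bar x_t\ge c_1h\,\sigma(\bar x_t)/n\ \big|\ \mathcal F_t\big)\ge c_0. \tag{6}$$

*Proof of Theorem 1.* The sequence $\mathbb E|H_t|$ is nondecreasing. If it were bounded, $\bar x_t$ would converge almost surely to a finite limit. By the conditional Borel–Cantelli lemma, the event in (6) occurs infinitely often, so $\sigma$ would vanish at that limit. This contradiction proves the first two claims.

At the minimizer of (1), all marginal costs equal some $\zeta_t$. One coordinate of the minimizer is at most $b/n$ and one is at least $b/n$, so $|\zeta_t|\le\sup_{\mathcal G}|g(b/n)|$. Strong convexity gives
$$f_t(x_t)-f_t^*\ge\zeta_tH_t+\frac{\alpha}{2n}H_t^2\ge\frac{\alpha}{4n}H_t^2-C,$$
which proves the third claim. Finally, (6) and the martingale property imply
$$\mathbb EH_{t+3}^2-\mathbb EH_t^2\ge c_0c_1^2h^2\,\mathbb E\sigma^2(\bar x_t).$$
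Under the two additional hypotheses, the right side is at least $c$ and $c(1+\mathbb EH_t^2)$, respectively. Iteration gives the rates. $\square$

Theorem 1 does not distinguish a steady escape of the trajectories from rare large excursions. The next section separates the two.

## 4. STABILITY IN DISTRIBUTION

From now on we assume
$$h\beta\Delta<1, \tag{7}$$
so that every update map $x\mapsto x-hL_t\nabla f_t(x)$ preserves order. For weighted gradient descent, (7) admits the usual step $1/(\beta\lambda_n)$, because the largest Laplacian eigenvalue satisfies $\lambda_n\ge\Delta+1$. For random coordinate descent, $\Delta=1$ and the usual step in the normalization (2) is $1/(2\beta)$. Define
$$T(r)=\int_r^\infty\frac{du}{\sigma^2(u)} .$$

**Theorem 2.** Suppose that Assumptions 1 and 2 and condition (7) hold.

**(i)** If $\int_{\mathbb R}\sigma^{-2}=\infty$, there is no stationary probability law, and $|H_t|\to\infty$ in probability.

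**(ii)** If $\int_{\mathbb R}\sigma^{-2}<\infty$, there is a unique stationary law $\nu$, and $X_t$ converges in law to $\nu$ from every initial state. In addition:

- Two runs with the same initial costs and the same events satisfy $\|x_t-x_t'\|\to0$ almost surely, whatever their initial allocations and budgets.
- The ratio $\mathbb E|H_t|/t$ has a finite positive limit, independent of the initial state.
- For all large $r$,
$$c\,T(2r)\le\nu(\bar x\ge r)\le C\,T(r), \tag{8}$$
and the mirror bounds hold for the left tail.

The proof rests on three lemmas. The first controls the extent to which the allocations lie on both sides of a level $u$. Define
$$M(z)=\min\{\|z^+\|,\|z^-\|\},\qquad M_t(u)=M(x_t-u\mathbf 1).$$
The function $M$ is 1-Lipschitz, and
$$\|x_t\|=n|\bar x_t|+2M_t(0). \tag{9}$$

**Lemma 2.** There are $q>1$ and $C$ such that, for every $u$:

(a) From every initial state, $\sup_t\mathbb EM_t(u)^q<\infty$.

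(b) In every stationary run, $\mathbb EM_0(u)^q\le C\sigma(u)^q$ and
$$\mathbb EM_0(u)\le C\sigma(u)\,\mathbb P(\min x_0\le u\le\max x_0).$$

(c) If $p_R$ stays bounded away from $1$ and $h$ is small enough, one can take $q=3$, with $C$ independent of $h$ and $p_R$.

*Proof.* Put $z_t=x_t-u\mathbf 1$. Let $a_t\in[\alpha,\beta]^n$ collect the difference quotients of the $g_{t,i}$ between $u$ and $x_{t,i}$, with the value $\alpha$ if these points coincide. Then
$$z_{t+1}=P_tz_t+e_t,\qquad P_t=I-hL_t\operatorname{diag}(a_t),\qquad \|e_t\|\le hn^2K\sigma(u), \tag{10}$$
where $e_t=-hL_t\nabla f_t(u\mathbf 1)$.

The matrix $P_t$ is nonnegative. Its diagonal entries are at least $1-h\beta\Delta>0$, and each delivered packet gives an entry of at least $h\alpha$. Its column sums differ from $1$ by at most $h\beta n$ and have conditional mean $1$ given $\mathcal F_t$.

Let $\Phi=P_{N-1}\cdots P_0$, and let $\eta$ be its smallest entry. For $N$ large enough, some sequence of $N$ single-packet updates contains a time-ordered path between every two agents. Fix such an $N$. Then $\mathbb E[\eta\mid\mathcal F_0]\ge c$, uniformly in $u$ and $X_0$.

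Suppose that $M(z_0)=\|z_0^-\|$; the other case is symmetric. Write $z_0^-=M(z_0)y$ with $y$ a probability vector, and put $Y=\|\Phi y\|$. Then $\mathbb E[Y\mid\mathcal F_0]=1$. Every coordinate of $\Phi z_0^+$ and of $\Phi z_0^-$ is at least $\eta M(z_0)$. Consequently,
$$M(\Phi z_0)\le\|\Phi z_0^-\|-\|\Phi z_0^+\wedge\Phi z_0^-\|\le\xi M(z_0),\qquad \xi:=Y-\eta .$$
We have $0\le\xi\le(1+h\beta n)^N$ and $\mathbb E[\xi\mid\mathcal F_0]\le1-c$. Hence $\mathbb E[\xi^q\mid\mathcal F_0]\le\theta^q$ for some $q>1$ and $\theta<1$.

By (10), $\|z_N-\Phi z_0\|\le C\sigma(u)$. Also, $M_N(u)=0$ unless $u$ lies between the extreme coordinates of $x_N$. Thus
$$M_N(u)\le\xi M_0(u)+C\sigma(u)\,\mathbb 1\{\min x_N\le u\le\max x_N\}. \tag{11}$$
Applying this on successive blocks, Minkowski's inequality gives
$$\mathbb E[M_{kN}(u)^q\mid\mathcal F_0]^{1/q}\le\theta^kM_0(u)+C\sigma(u).$$
Since $M_{t+1}(u)\le C(M_t(u)+\sigma(u))$ by (10), part (a) follows.

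In a stationary run, for each $s>0$, the same inequality gives
$$\mathbb E[M_0(u)^q\wedge s]\le\mathbb E[(\theta^kM_0(u)+C\sigma(u))^q\wedge s].$$
Letting $k\to\infty$ and then $s\to\infty$ proves the first bound in (b). Taking expectations in (11) proves the second.

For (c), take $N=n\lceil1/h\rceil$. Then $(1+h\beta n)^N$ and the constant in (11) stay bounded as $h\to0$. The martingale $\|P_{k-1}\cdots P_0y\|$ has increments at most $Ch$ for $k\le N$, so $\mathbb E[(Y-1)^2\mid\mathcal F_0]\le Ch$.

Split the block into $n$ equal windows. With probability tending to one, every directed link delivers at least $c/h$ packets in every window. To bound $\Phi_{ij}$, fix a path of length $k<n$ from $j$ to $i$. In the expansion of the product, keep the terms that cross its $l$-th link in the $l$-th window and otherwise use diagonal entries. This gives
$$\Phi_{ij}\ge(c/h)^k(h\alpha)^k(1-h\beta\Delta)^N\ge c'$$
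for some $c'\in(0,1)$ independent of $h$. So $\xi$ is bounded, and $\xi\le1-c'/2$ with conditional probability tending to one, uniformly in the state. We can therefore take $q=3$ and a fixed $\theta<1$. $\square$

Next we measure the crossings of a level by the mean. Define
$$O(v,v';u)=(v'-u)^+-(v-u)^+-\mathbb 1\{v>u\}(v'-v).$$
This equals $(v'-u)^+$ if $v\le u$ and $(u-v')^+$ if $v>u$, so it is the overshoot past $u$ of a jump from $v$ to $v'$. Put
$$O_t(u)=O(\bar x_t,\bar x_{t+1};u),\qquad \ell_t(u)=\mathbb EO_t(u).$$
Let $J_t$ be the smallest closed interval containing all coordinates of $x_t$ and $x_{t+1}$. Set $R_t(u)=(u-\min J_t)^+$ if $\bar x_t>u$, and $R_t(u)=(\max J_t-u)^+$ otherwise.

**Lemma 3.** For all $t$ and $u$,
$$O_t(u)\le R_t(u)\le C\,(M_t(u)+\sigma(u))\,\mathbb 1\{u\in J_t\}. \tag{12}$$
For any initial law, any $s<t$ and any $0<\varepsilon\le1/\beta$,
$$\mathbb P\big(\bar x_s\ge r,\ \bar x_t-\bar x_s\ge\varepsilon\sigma(\bar x_s)\big)\le\frac8{\varepsilon^2}\int_r^\infty\sum_{k=s}^{t-1}\ell_k(u)\,\frac{du}{\sigma^2(u)}. \tag{13}$$
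In a stationary run, $\ell_t(u)$ equals a constant $\ell\in(0,\infty)$, independent of $t$ and $u$.

*Proof.* Suppose $\bar x_t>u$, so that $\|z_t^-\|=M_t(u)$. By (10), $\|z_{t+1}^-\|\le\|P_tz_t^-\|+\|e_t\|$. The larger of $\|z_t^-\|$ and $\|z_{t+1}^-\|$ bounds $R_t(u)$, which vanishes if $u\notin J_t$. Also $O_t(u)\le R_t(u)$, because $\bar x_{t+1}\in J_t$. The case $\bar x_t\le u$ is analogous. This proves (12).

The martingale property gives
$$\mathbb E[O(\bar x_s,\bar x_t;u)\mid\mathcal F_s]=\mathbb E[(\bar x_t-u)^+\mid\mathcal F_s]-(\bar x_s-u)^+=\sum_{k=s}^{t-1}\mathbb E[O_k(u)\mid\mathcal F_s]. \tag{14}$$
On the event in (13), consider $u\in[\bar x_s,\bar x_s+\varepsilon\sigma(\bar x_s)]$. There $\sigma(u)\le2\sigma(\bar x_s)$ and $O(\bar x_s,\bar x_t;u)\ge\bar x_s+\varepsilon\sigma(\bar x_s)-u$. The integral of $O/\sigma^2$ over $[r,\infty)$ is therefore at least $\varepsilon^2/8$. Taking expectations proves (13). Together with (6), it gives
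$$\mathbb P(\bar x_t\ge r)\le C\int_r^\infty\sum_{k=t}^{t+2}\ell_k(u)\,\frac{du}{\sigma^2(u)}. \tag{15}$$

In a stationary run, $\ell_0(u)$ is finite by (12) and Lemma 2. The function $\psi(v)=(v-u)^+-(v-u')^+$ is bounded, so (14) yields
$$\ell_0(u)-\ell_0(u')=\mathbb E\psi(\bar x_1)-\mathbb E\psi(\bar x_0)=0 .$$
The common value is positive by (15). $\square$

Inequality (15) gives sufficiency of the integral test. For necessity, we must exclude that a few long jumps account for the crossings of many levels at once.

**Lemma 4.** If $\nu$ is stationary, with constant $\ell$ as in Lemma 3, then
$$\ell\,T(r)\le C\,\nu(\max x\ge r)\qquad\text{for every }r\in\mathbb R. \tag{16}$$

*Proof.* By (12) and Lemma 2(b), there is $B$, independent of $u$, such that
$$\ell\le\mathbb ER_0(u)\le B\sigma(u)\,\mathbb P(u\in J_0).$$
Let $E_u=\{u\in J_0,\ R_0(u)\le2B\sigma(u)\}$. Markov's inequality gives
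$$\mathbb P(E_u)\ge\tfrac12\mathbb P(u\in J_0)\ge\frac{\ell}{2B\sigma(u)}. \tag{17}$$
On $E_u$, an endpoint of $J_0$ lies in the open interval
$$V_u=(u-3B\sigma(u),\,u+3B\sigma(u)).$$

Fix $r'>r$. Choose $u_1,u_2,\dots$ successively, with $u_k$ minimizing $\sigma$ on the compact set of $u\in[r,r']$ for which $V_u$ misses $V_{u_1},\dots,V_{u_{k-1}}$. The selection terminates, since $\sigma$ is bounded below on $[r,r']$.

For $u\in[r,r']$, let $k$ be the first index such that $V_u$ meets $V_{u_k}$. Then $\sigma(u)\ge\sigma(u_k)$, and hence $|u-u_k|\le6B\sigma(u)$. It follows that
$$\int_r^{r'}\frac{du}{\sigma^2(u)}\le\sum_k\int_{\mathbb R}\frac{du}{\max\{\sigma(u_k),\,|u-u_k|/(6B)\}^2}=24B\sum_k\frac1{\sigma(u_k)} .$$

The intervals $V_{u_k}$ are disjoint and $J_0$ has at most two endpoints. Thus at most two of the events $E_{u_k}$ occur together, and each implies $\max J_0\ge r$. By (17),
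$$\ell\int_r^{r'}\frac{du}{\sigma^2(u)}\le48B^2\sum_k\mathbb P(E_{u_k})\le96B^2\,\mathbb P(\max J_0\ge r)\le192B^2\,\nu(\max x\ge r).$$
Let $r'\to\infty$. $\square$

*Proof of Theorem 2.*

*Step 1: the divergent case.* If a stationary law exists, letting $r\to-\infty$ in (16) gives $\int\sigma^{-2}<\infty$. Suppose that the integral is infinite, so that none exists.

Let $\Pi$ be the transition kernel and $\nu_t$ the law of $X_t$. By Assumption 1, $\Pi=\delta I+(1-\delta)\Pi'$ for some kernel $\Pi'$ and $\delta\in(0,1)$. Hence $\nu_t$ is a binomial mixture of the laws $\delta_{X_0}(\Pi')^k$, and $\nu_{t+1}-\nu_t\to0$ in total variation.

Let $\nu'$ be a vague limit of a subsequence of $(\nu_t)$. For continuous, compactly supported $F\ge0$, the Feller property gives, along this subsequence,
$$\nu'(\Pi F)\le\liminf\nu_{t+1}(F)=\nu'(F).$$
The measures $\nu'\Pi$ and $\nu'$ have the same finite mass, so they are equal. This forces $\nu'=0$. Thus $\|x_t\|\to\infty$ in probability, and (9) with Lemma 2(a) proves (i).

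*Step 2: existence.* From now on the integral is finite. For a deterministic start and any $u$,
$$\sum_{k<t}\ell_k(u)=\mathbb E(\bar x_t-u)^+-(\bar x_0-u)^+\le\mathbb E(\bar x_t-\bar x_0)^+=\sum_{k<t}\ell_k(\bar x_0)\le Ct.$$
The last bound follows from (12) and Lemma 2(a). Summing (15) gives
$$\frac1t\sum_{k<t}\mathbb P(\bar x_k\ge r)\le C\,T(r).$$
With its mirror image, (9) and Lemma 2(a), this shows that the averaged laws $t^{-1}\sum_{k<t}\nu_k$ are tight. By the Krylov–Bogolyubov argument, any limit point $\nu$ is stationary.

*Step 3: convergence and uniqueness.* Let $X_t$ have a deterministic start, and let $X_t'$ be stationary with law $\nu$. Fix $\varepsilon>0$. By Step 2, there is $R$ such that, under any coupling,
$$\mathbb P(x_t,x'_t\in[-R,R]^n)\ge1-2\varepsilon$$
for infinitely many $t$. With probability at least $1-2\varepsilon$, the two allocations are therefore in this cube together infinitely often.

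If $x_t\ge u\mathbf 1$, apply Lemma 1 with $y=u\mathbf 1$ to each agent in turn. With probability at least $c_0^n$, we obtain $x_{t+3n}\ge(u+h\sigma(u))\mathbf 1$. Since $\sigma$ is bounded below on $[-R,0]$, a fixed number of repetitions takes any point of the cube to $\{x\ge0\}$. The mirror argument leads to $\{x\le0\}$. By padding with steps in which no packet arrives, both can be done in the same number $N$ of steps, with probability bounded below.

Run the two chains independently. Whenever both are in the cube and no trial is in progress, start a trial of $N$ independent steps followed by $n$ steps with common events. The trial succeeds if $x\le0\le x'$ after the first part and all agents are replaced in the second. After a success, use common events forever. The costs then agree, and $x_t\le x'_t$ persists by (7).

Each trial succeeds with conditional probability bounded below, so a success occurs with probability at least $1-2\varepsilon$. Therefore
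$$\limsup_t\mathbb EF(X_t)\le\nu(F)+2\varepsilon$$
for every measurable $F$ with values in $[0,1]$ that is nondecreasing in $x$. Reversing the order in the trials and letting $\varepsilon\to0$ gives $\mathbb EF(X_t)\to\nu(F)$.

Apply this to indicators of $\{x\ge y\}\times S$, with $S\subset\mathcal G^n$ Borel. Inclusion–exclusion gives convergence on all products of half-open boxes with Borel sets, and hence weak convergence. Since the initial state was arbitrary, $\nu$ is unique.

*Step 4: merging of runs.* Let $y_t$ and $y'_t$ start from $x_0\wedge x_0'$ and $x_0\vee x'_0$, with the same costs and events as the given runs. Both given runs stay between them, so
$$\|x_t-x_t'\|\le n(\bar y'_t-\bar y_t).$$
The right side is a nonnegative martingale and converges almost surely. The ordered variables $\bar y_t\le\bar y'_t$ have the same limit law, so $\mathbb E[\arctan\bar y'_t-\arctan\bar y_t]\to0$. By tightness, their difference tends to zero in probability. The almost sure limit is thus zero.

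*Step 5: growth of the mean violation.* By (14), $\mathbb E[O_t(u)\mid\mathcal F_t]$ is a continuous function of $X_t$. It is uniformly integrable by (12) and Lemma 2(a). Hence $\ell_t(u)\to\ell$, and
$$\frac{\mathbb E|H_t|}t=\frac{2n}t\sum_{k<t}\ell_k(b/n)\longrightarrow2n\ell .$$

*Step 6: tails.* The upper bound in (8) is (15) for the stationary run.

For the lower bound, suppose $r>0$, $\max x_0\ge2r$ and $\min x_0\ge-2r$. Let $y$ equal $2r$ at one maximal coordinate and $-2r$ elsewhere. Root a spanning tree at that coordinate, and fix $k$ with $4(1-h\alpha)^k\le1/n$.

Proceeding outward from the root, apply Lemma 1 $k$ times to each child $i$ and its parent $j$. After each application, replace $y_i$ by $y_i+h\alpha(y_j-y_i)$. The lower bound for each child ends within $r/n$ of that of its parent, so all coordinates end above $r$. The duration and the probability bound do not depend on $r$. By stationarity and (16),
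$$\nu(\bar x\ge r)\ge c\,\big[\nu(\max x\ge2r)-\nu(M(x)\ge2r)\big]\ge c\,T(2r)-Cr^{-q}.$$
Since $\sigma$ is Lipschitz, $T(2r)\ge c/r$ for large $r$. As $q>1$, the last term is negligible. $\square$

The criterion involves only the law of the costs. Consider piecewise quadratic costs satisfying Assumption 2, with breakpoints in a bounded interval. The integral is finite exactly when the curvature on each of the two outer half-lines is non-constant under $\mu$. Agents that differ only in their minimizers thus make the violation escape, whereas any variability in both outer curvatures produces a limit law.

The following corollary describes this second case. Quadratic costs, with $g(u)=au+d$, are called *nondegenerate* if the covariance matrix of $(a,d)$ is nonsingular.

**Corollary 1.** Under the hypotheses of Theorem 2, suppose $\inf_u\sigma(u)/(1+|u|)>0$. Then $\mathbb EH_t^2$ grows at least exponentially and $\mathbb E|H_t|$ grows linearly. Moreover, $H_t$ converges in law to a variable $H_\infty$ with
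$$c/r\le\mathbb P(\pm H_\infty\ge r)\le C/r\qquad\text{for large }r.$$
This applies to nondegenerate quadratic costs. For these, two runs as in Theorem 2(ii) also satisfy $\mathbb E\|x_t-x'_t\|^{1/2}\le Ce^{-ct}$.

*Proof.* Only the last claim is not contained in Theorems 1 and 2. As in Step 4, we may assume that $y_t=x_t'-x_t$ is nonnegative and nonzero. It follows (2) with marginal costs $u\mapsto au$, whose standard deviation is $|u|\sqrt{\operatorname{Var}a}$ and which satisfy a bound of the form (3).

Inequality (4) is trivial where this standard deviation vanishes, so (6) applies to $y_t$. Thus $W=\bar y_{t+3}/\bar y_t$ has conditional mean $1$, and $W\ge1+c$ with conditional probability bounded below. The identity
$$\sqrt W=1+\tfrac12(W-1)-\tfrac12(\sqrt W-1)^2$$
gives $\mathbb E[\sqrt W\mid\mathcal F_t]\le1-c'$. Iterate, and use the supermartingale property of $\sqrt{\bar y_t}$ at intermediate times. $\square$

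## 5. SMALL STEP-SIZES

A smaller step reduces the damage caused by each lost packet. We now show that letting $h\to0$ does not remove the stationary violation, and we identify its law. We consider two regimes, each with a family of reference laws $\nu^u$ supported on $\{\bar x=u\}$.

**(a)** The probability $p_R$ is fixed, so replacements are much faster than optimization. We set $\nu^u=\delta_{u\mathbf 1}\otimes\mu^{\otimes n}$.

**(b)** We have $p_R=\rho h$ with $\rho>0$ fixed, so both act on the same time scale. We let $\nu^u$ be the stationary law on $\{\bar x=u\}$ of the budget-preserving flow
$$\dot x=-\bar L\nabla f(x), \tag{18}$$
with replacements at the times of a Poisson process of rate $\rho$. This law is constructed in Lemma 5.

In both regimes, define
$$Q(u)=\mathbb E\big[(\mathbf 1^TL\nabla f(x))^2\big],$$
where $(x,g)\sim\nu^u$ and $L$ is an independent update Laplacian.

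**Theorem 3.** Suppose that Assumptions 1 and 2 hold and $\int_{\mathbb R}\sigma^{-2}<\infty$. As $h\to0$ in either regime, the stationary law $\nu_h$ converges weakly to $\int\nu^u\,m(du)$, where
$$m(du)=\frac{Q(u)^{-1}\,du}{\int_{\mathbb R}Q(v)^{-1}\,dv}. \tag{19}$$
In regime (a), $Q$ is a positive multiple of $\sigma^2$. For nondegenerate quadratic costs, $m$ is a Cauchy law in both regimes.

We first record the properties of the reference laws.

**Lemma 5.** In regime (b), $\nu^u$ exists and attracts every initial state with mean $u$. In both regimes $0<Q(u)<\infty$, and $Q$ is a polynomial of degree at most two for quadratic costs. In regime (a), $Q$ is a positive multiple of $\sigma^2$.

*Proof.* In regime (a), the vector $v=L^T\mathbf 1$ has zero sum. Hence $Q(u)=\sigma^2(u)\,\mathbb E[v^Tv]$, and single-packet updates make the last factor positive.

In regime (b), the difference of two solutions with the same costs satisfies $\dot z=-\bar L\operatorname{diag}(a)z$, with time-dependent $a\in[\alpha,\beta]^n$. Over a unit of time its propagator is column-stochastic, and by connectivity its entries are bounded below. It therefore contracts zero-sum vectors by a fixed factor. For a solution with mean $u$, the vector $x-u\mathbf 1$ satisfies an equation of the same form with a bounded zero-sum forcing.

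Take a stationary cost process on the whole time axis. The solutions started from $u\mathbf 1$ at time $-s$ are then uniformly bounded, and they converge as $s\to\infty$ to a stationary solution $x^u$. Any run with mean $u$ and the same replacements merges with $x^u$ once all agents have been replaced. This constructs $\nu^u$ and shows that $Q(u)<\infty$. For quadratic costs, $x^u$ and $\nabla f(x^u)$ are affine in $u$, so $Q$ has degree at most two.

If $Q(u)=0$, Assumption 1 forces all marginal costs to agree $\nu^u$-almost surely. The stationary allocation is then constant in time. Since $\sigma>0$, a single replacement destroys the agreement with positive probability, which contradicts stationarity. $\square$

*Proof of Theorem 3.* All runs are stationary, and all constants are independent of small $h$. Let $\ell_h$ be the constant of Lemma 3.

*Step 1: an identity.* Put $D=\bar x_1-\bar x_0=-(h/n)\mathbf 1^TL_0\nabla f_0(x_0)$. Integrating $O_0(u)$ against a continuous, compactly supported $\chi\ge0$ gives
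$$\frac{\ell_h}{h^2}\int\chi=\mathbb E\Big[\frac{D^2}{h^2}\int_0^1(1-s)\,\chi(\bar x_0+sD)\,ds\Big]. \tag{20}$$
By (9), $|D|\le Ch(1+|\bar x_0|+M_0(0))$. The inner integral vanishes unless $|\bar x_0|\le C_\chi+|D|$. For small $h$, the variable inside the expectation is therefore at most $C_\chi(1+M_0(0))^2$. By Lemma 2(c), these variables are uniformly integrable as $h\to0$. In particular, $\ell_h\le Ch^2$.

*Step 2: tightness.* Fix a small $\delta\in(0,1)$, take $h\le\delta$, and put $N=\lceil\delta/h\rceil$. Applying (10) with $u=\bar x_0$ and Gronwall's inequality gives, for every sequence of events,
$$\|x_N-x_0\|\le C\delta\,w(x_0), \tag{21}$$
with $C$ independent of $\delta$.

Choose $i,j$ for $x_0$ as in (5). In both regimes $Np_R$ is bounded below. By (4), the following event thus has conditional probability at least $c(\delta)>0$: both agents are replaced before time $N$, their latest costs satisfy $g_j(x_{0,i})-g_i(x_{0,i})\ge\sigma(x_{0,i})$, and step $N$ delivers only the packet from $j$ to $i$. For $\delta$ small enough, (5) and (21) give on this event
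$$\bar x_{N+1}-\bar x_N\ge\frac{c_1h}{2n}\,w(x_0)\ge\frac{c_1h}{4n}\,\sigma(\bar x_N).$$

If $r\ge1$, $\bar x_0\ge2r$ and $M_0(0)\le r$, then $w(x_0)\le C\bar x_0$ by (9). Decreasing $\delta$ if necessary, (21) gives $\bar x_N\ge r$. Now (13) and Lemma 2(c) imply
$$\nu_h(\bar x\ge2r)\le Ch^{-2}\ell_hT(r)+\nu_h(M(x)>r)\le C\,T(r)+Cr^{-3}.$$
With the mirror bound and (9), this proves tightness. Take any subsequence along which $\nu_h\to\nu_*$ weakly and $\ell_h/h^2\to\lambda$. Let $m$ be the law of $\bar x$ under $\nu_*$.

*Step 3: the limit is $\int\nu^u\,m(du)$.* Consider regime (b) and fix $\tau>0$. The replacement times, multiplied by $h$, converge to a Poisson process of rate $\rho$. Given these times and the new costs, (2) is an Euler scheme for (18) with two perturbations. The first is one skipped step per replacement. The second is a martingale whose maximum over $\tau/h$ steps is $O(\sqrt h)$ in $L^2$, uniformly for $x_0$ in a compact set.

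By Gronwall's inequality, $X_{\lfloor\tau/h\rfloor}$ converges in law to the state at time $\tau$ of the flow started from $\nu_*$. Thus $\nu_*$ is stationary for the flow. The flow conserves $\bar x$, so letting $\tau\to\infty$ and using Lemma 5 gives the claim.

In regime (a), $x_k-x_0\to0$ in probability for each fixed $k$. With probability tending to one as $k\to\infty$, all agents have been replaced by time $k$. Their costs then have law $\mu^{\otimes n}$ and are independent of $x_0$. Hence, under $\nu_*$, the costs have this law and are independent of $x$.

Let $\varphi$ be smooth, nondecreasing and eventually constant. Divide the identity
$$\mathbb E[\varphi(x_1^Tx_1)-\varphi(x_0^Tx_0)]=0$$
by $h$. The integrand vanishes unless $x_0$ lies in a fixed compact set, so we may pass to the limit. With $\hat g=\int g\,d\mu$, we obtain
$$\mathbb E_{\nu_*}\Big[\varphi'(x^Tx)\sum_{i<j}(-\bar L_{ij})(x_i-x_j)\big(\hat g(x_i)-\hat g(x_j)\big)\Big]=0 .$$
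Since $\hat g$ is strictly increasing and $\varphi$ is arbitrary, neighboring coordinates agree almost surely. The claim follows from connectivity.

*Step 4: the density.* Uniform integrability allows us to pass to the limit in (20). With $\gamma=\lim(1-p_R)/(2n^2)>0$, this gives
$$\lambda\int\chi(u)\,du=\gamma\int\chi(u)Q(u)\,m(du).$$
Because $Q>0$ and $m$ is a probability measure, we have $\lambda>0$ and (19) holds. The limit therefore does not depend on the subsequence.

For nondegenerate quadratic costs, $Q$ is a positive polynomial of degree at most two whose reciprocal is integrable. Its degree is thus exactly two, and (19) is a Cauchy law. $\square$

For example, take costs $\frac a2(u-s)^2$, where $a\in[\alpha,\beta]$ and $s$ are independent, bounded and non-constant. Then
$$\sigma^2(u)=\operatorname{Var}(a)\,(u-\mathbb Es)^2+\mathbb E[a^2]\operatorname{Var}(s).$$
In regime (a), the limiting allocation per agent is Cauchy, with center $\mathbb Es$ and scale $\sqrt{\mathbb E[a^2]\operatorname{Var}(s)/\operatorname{Var}(a)}$. Neither parameter involves the budget, the graph, the number of agents or the loss probability. In regime (b), the limiting network is distributed as a budget-preserving one whose budget has been drawn from a Cauchy law.

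## 6. CONCLUSION

Under Assumptions 1 and 2, losses combined with replacements make the mean violation and the mean excess cost diverge, for weighted gradient descent and for random coordinate descent. When $h\beta\Delta<1$, the integrability of $1/\sigma^2$ decides what this divergence means. Either the violation escapes in probability, or the network approaches a steady state that does not depend on its budget. For nondegenerate quadratic costs, this steady state coexists with exponential growth of the mean square violation, so that metric alone does not describe typical trajectories.

We do not know whether the integral test holds for larger step-sizes, where order preservation fails, or for several coupled resources. We also do not know whether $T(2r)$ can always be replaced by $T(r)$ in (8). Finally, the results concern algorithms that store the budget only in the allocations. It would be useful to determine how much auxiliary information a newcomer must inherit for the budget to be retained.
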